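# Discrete Integration without an NP Oracle: A Sharp Width Threshold for Full-Rank Soft Graphical Models with Evidence

Claude

*Autonomous unpublished manuscript*

## 1. ABSTRACT

WISH and its data-aware variants estimate a discrete integral by reading its tail distribution from an NP oracle. We ask when the oracle can be dropped. Fix any finite set of finite-valued cost functions on a finite domain that satisfies a rank condition, as every Boolean set with a true interaction does. Consider the graphical models built from these functions, with evidence allowed and total weight at most $\theta$ at each variable. We prove a sharp threshold $\theta_c\in(0,\infty]$, located where phases first coexist. Below it, the Gibbs sampler mixes in polynomial time and gives an FPRAS for the integral and for the tail distribution at every level up to the median weight. Above it, the integral is #BIS-hard, and unless NP = RP the tail cannot be approximated at those levels within a factor $\exp(n^{1-\delta})$. The main step shows that a single, sufficiently slowly mixing model yields a hardness proof.

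## 2. INTRODUCTION

The WISH algorithm of Ermon, Gomes, Sabharwal and Selman ("Taming the Curse of Dimensionality", ICML 2013) writes a sum $W=\sum_x w(x)$ as the area under the tail distribution $G(u)=|\{x:w(x)\ge u\}|$. It locates points of this curve by MAP queries under random parity constraints. Han's draft "Data-aware Algorithm to Solve Discrete Integration by Parity Constraints and Optimization" (2019) saves queries by adapting to the curve, as do Ding, Wang, Sabharwal and Xue (arXiv:1910.05811). Each remaining query is still NP-hard in general. We determine, for a broad class of models, when these points can be found without the oracle.

The *width* of a model is the largest total weight of the factors at one variable. Let $\Gamma$ be a set of cost functions satisfying the assumptions of Section 3.2. We prove that there is $\theta_c=\theta_c(\Gamma)$ with the following property for models of width at most $\theta$, with evidence, and levels $u$ up to the median weight:

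$$\theta<\theta_c:\quad\text{polynomial mixing, and an FPRAS for } W \text{ and } G(u); \tag{2.1}$$

$$\theta>\theta_c:\quad W \text{ is \#BIS-hard, and } G(u) \text{ is inapproximable unless NP = RP.} \tag{2.2}$$

An FPRAS is a fully polynomial randomized approximation scheme. "#BIS-hard" means that an FPRAS would give one for counting independent sets in bipartite graphs. The restriction on $u$ cannot be removed from (2.1). The top of the tail is the MAP problem, whose difficulty does not change when the costs are scaled down.

Statement (2.2) comes from a more local result, Theorem 2. Suppose the Poincaré constant of one model on $n$ variables exceeds a certain fixed power of $n$. Then copies of that model, with some evidence and with added factors of arbitrarily small prescribed width, already form a hard class. The proof needs no knowledge of why the model mixes slowly.

Matching algorithms and hardness results were known for particular families:

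- Antiferromagnetic two-spin systems of fixed degree were settled by Weitz (2006), Sly (2010), Li, Lu and Yin (2013), and Sly and Sun (2014), among others.
- Ising models under a spectral condition were treated by Eldan, Koehler and Zeitouni (2022), Galanis, Kalavasis and Kandiros (2024), and Galanis, Štefankovič and Vigoda (arXiv:2603.21406).
- Ising ferromagnets at fixed magnetization were treated by Carlson, Davies, Kolla and Perkins (arXiv:2111.03033).

For more spins, the hardness theorem of Galanis, Štefankovič and Vigoda (JACM 2015) requires an analysis of the dominant phases of the model. The classification of conservative counting problems by Chen, Dyer, Goldberg, Jerrum, Lu, McQuillan and Richerby (JCSS 2015) does not bound the interaction strength. We know of no earlier sharp threshold covering general factors of every arity on every domain. Our classes allow arbitrarily weak factors and unbounded degree, so the result does not settle fixed-degree questions such as the threshold for proper colorings.

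We borrow several ideas.

- Lebowitz and Penrose (1966) showed how weak long-range attraction produces coexisting phases.
- Goldberg and Jerrum (JACM 2012) used such phases as gadgets for #BIS-hardness, and Carlson et al. used coexisting phases to encode bisection.
- The passage from covariance bounds to mixing is the spectral independence method of Anari, Liu and Oveis Gharan (2020), in the localization form of Chen and Eldan (2022).
- Our revealing process extends the field dynamics of Chen, Feng, Yin and Zhang (2021). We integrate a $1/t$ bound along it, as Chen, Chen, Yin and Zhang (2025) do at the uniqueness threshold.

## 3. PROBLEM DEFINITION AND ASSUMPTIONS

### 3.1 Problem Definition

Fix $q\ge2$ and a finite set $\Gamma$ of functions $f:[q]^r\to\mathbb Q$, where the arity $r$ depends on $f$. Let $\|\Gamma\|$ be their largest absolute value.

A *factor* is a triple $(\lambda,f,s)$ with $\lambda\ge0$ and $f\in\Gamma$. Here $s$ is an $r$-tuple of variables and constants from $[q]$, containing at least one variable. The constants are the *evidence*. An *instance* is a finite sum of factors on $n$ variables:

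$$H(x)=\sum_{(\lambda,f,s)}\lambda f(x_s),\qquad w(x)=e^{-H(x)},\qquad W=\sum_{x\in[q]^n}w(x),\qquad \mu=w/W. \tag{3.3}$$

Inputs to algorithms are rational. The width of $H$ at a variable $v$ is $\sum\lambda\cdot(\text{number of occurrences of }v\text{ in }s)$. The *width* of $H$ is the maximum over $v$. At width $\theta$ we have $|H|\le\|\Gamma\|\theta n$, and changing one variable changes $H$ by at most $2\|\Gamma\|\theta$.

We write the tail distribution in terms of cost:

$$N(B)=G(e^{-B})=|\{x:H(x)\le B\}|. \tag{3.4}$$

Call $B$ *admissible* if $\mu(H\le B)\ge1/2$. This is the meaning of "up to the median weight". A *quantile query* gives a rank $K$ and asks for the $K$-th largest weight. These are the queries that WISH answers with its oracle.

The *Poincaré constant* $T(H)$ is the least $T$ such that every function $g$ satisfies

$$\operatorname{Var}_\mu g\le T\sum_v\mathbb E_\mu\operatorname{Var}(g\mid x_{-v}). \tag{3.5}$$

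The Gibbs sampler resamples one uniformly chosen variable at each step. Its spectral gap is $1/(nT(H))$.

A *pinning* of $H$ replaces some variables, possibly none, by constants. An *$\varepsilon$-extension* of $H$ consists of disjoint copies of one pinning of $H$, some fresh variables, and additional factors of total width at most $\varepsilon$.

### 3.2 Assumption

The costs are finite, so there are no hard constraints apart from evidence. We make one further assumption.

A *slice* is a function $\phi:[q]^2\to\mathbb Q$ obtained from some $f\in\Gamma$ by choosing an ordered pair of distinct positions and fixing the others. Let $\phi_1,\dots,\phi_J$ be the slices. We extend all functions multilinearly, so that $\phi(d,y)=\sum_{y'}d(y')\phi(y',y)$ for $d\in\mathbb R^q$.

**Full rank.** For every nonzero $d\in\mathbb R^q$ with zero sum, some function $y\mapsto\phi_j(d,y)$ is nonconstant.

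For $q=2$ this holds unless every function in $\Gamma$ is a sum of unary functions. For any $q$ it holds if $\Gamma$ contains a Potts interaction $\pm\mathbf 1[x=y]$, or a generic function of arity at least two. We assume it throughout.

## 4. PRELIMINARIES

### 4.1 Definition 1 (gadgets and phases)

A *gadget* has finitely many *blocks* and *links*. Block $l$ is an instance $H_l$ on its own variables, with a rational *mass* $m_l>0$. A link is a factor whose variables may come from any blocks.

A *state* $\nu$ gives each block a distribution $\nu_l$ on its assignments. Let $p_v$ be the marginal of variable $v$, and let a constant have a point mass as its marginal. With $\operatorname{Ent}$ the Shannon entropy in nats, the entropy and cost of a state are

$$S(\nu)=\sum_l m_l\operatorname{Ent}(\nu_l),\qquad E(\nu)=\sum_l m_l\,\mathbb E_{\nu_l}H_l+\Lambda(\nu),\qquad \Lambda(\nu)=\sum_{\text{links}}\lambda f(p_{s_1},\dots,p_{s_r}). \tag{4.6}$$

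Put $F=S-E$ and $\Phi=\max F$. The maximizers are the *phases*, and $A$ denotes the set of phases.

The *link width* at a variable is the width of the links there, divided by the mass of its block. The width of a gadget is the maximum, over its variables, of block width plus link width. Define

$$\theta_c=\inf\{\text{width of a gadget with at least two phases}\}, \tag{4.7}$$

where $\inf\emptyset=\infty$.

### 4.2 Proposition 1 (blow-ups)

Choose $M$ so that every $Mm_l$ is an integer. The *$M$-fold blow-up* of a gadget is the following instance. Take $Mm_l$ copies of block $l$. Replace each link by all the factors obtained by choosing a copy for each variable position, and divide the weight $M\lambda$ equally among them.

An assignment $x$ has an *empirical state* $\nu^x$, which records the frequencies of the assignments among the copies of each block.

*The blow-up has the same width as the gadget, and $x$ has cost $ME(\nu^x)$. There are $M^{O(1)}$ empirical states, and every state is within $O(1/M)$ of one. The number of assignments with empirical state $\nu$ lies between $M^{-O(1)}e^{MS(\nu)}$ and $e^{MS(\nu)}$.*

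Proof: The first sentence follows from the construction and multilinearity. The rest are the standard estimates for multinomial coefficients. ∎

For a gadget made of $k$ copies of fixed blocks, the factors $M^{O(1)}$ become $M^{O(k)}$.

### 4.3 Proposition 2 (finitely many phases)

*Every gadget has finitely many phases, and they have full support. There are $c>0$ and $\kappa\ge1$ such that every state satisfies*

$$\Phi-F(\nu)\ge c\operatorname{dist}(\nu,A)^\kappa. \tag{4.8}$$

The proof is in the Appendix.

### 4.4 Proposition 3 (coupling copies of a gadget)

Define

$$D(\nu,\nu')=E\Big(\frac{\nu+\nu'}2\Big)-\frac{E(\nu)+E(\nu')}2. \tag{4.9}$$

*(i) $D(\nu,\nu)=0$, and $D(a,b)>0$ for distinct phases $a,b$.*

*(ii) Take $k$ copies of a gadget, called nodes, with states $\nu^1,\dots,\nu^k$. Choose coefficients $t_{ii'}\ge0$ for pairs of nodes and $t_{ia}\ge0$ for finitely many fixed states $a$, with sum at most 1 at each node. Then, up to an additive constant,*

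$$\sum_iE(\nu^i)+\sum_{i<i'}t_{ii'}D(\nu^i,\nu^{i'})+\sum_{i,a}t_{ia}D(a,\nu^i) \tag{4.10}$$

*is the cost of a gadget on these blocks with the original link width.*

Proof: (i) Let $\bar\nu=(a+b)/2$. Then
$$D(a,b)=\Big[S(\bar\nu)-\frac{S(a)+S(b)}2\Big]+[\Phi-F(\bar\nu)].$$
The first bracket is positive by strict concavity, and the second is nonnegative.

(ii) Block costs are linear, so $E$ may be replaced by $\Lambda$ in (4.9). By multilinearity, $\Lambda((\nu^i+\nu^{i'})/2)$ is a nonnegative combination of links in which each position uses either node with probability $1/2$. The same holds with a fixed state, whose marginals are convex combinations of constants.

Each term $-t\Lambda(\nu^i)/2$ is absorbed by lowering the weights of node $i$'s own links. At each variable this removes exactly the width that was added. ∎

Additive constants only shift $B$ and rescale $W$, so we ignore them.

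## 5. NEW ALGORITHM

The algorithm replaces each oracle query by sampling at a suitable temperature. Let $\mu_\beta$ and $W_\beta$ belong to the instance $\beta H$. Then

$$N(B)=W_\beta\,e^{\beta B}\,y_\beta,\qquad y_\beta=\mathbb E_{\mu_\beta}\big[e^{\beta(H-B)}\mathbf 1[H\le B]\big]. \tag{5.11}$$

The quantity inside the expectation lies in $[0,1]$, so it is enough to find $\beta$ with $y_\beta\ge1/\mathrm{poly}(n)$. We estimate $W_\beta$ by the usual annealing product. We may assume $B\le\|\Gamma\|\theta n$.

### 5.1 Pseudo Code

```
Input: H, an admissible B, a sample size R
W[0] = q^n
for β = 0, 1/n, ..., 1 do
    draw R independent samples from μ_β with the Gibbs sampler
    y[β]       = average of exp(β(H(x) − B)) · 1[H(x) ≤ B]
    W[β + 1/n] = W[β] · average of exp(−H(x)/n)
end
choose β maximizing y[β]
Return W[1] for W, and W[β] · exp(βB) · y[β] for N(B)
```

Algorithm 1

### 5.2 Theorem 1

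*Let $H$ have width at most $\theta$, let $T(\beta H)\le T$ for all $\beta\in[0,1]$, and let $B$ be admissible. With probability at least $3/4$, Algorithm 1 estimates $W$ and $N(B)$ to relative error $\epsilon$, in time polynomial in the input size, $T$ and $1/\epsilon$.*

Proof: Let $X=\{x:H(x)\le B\}$. If $\mu_0(X)\ge1/2$, then $y_0\ge1/2$.

Otherwise, admissibility gives $\beta\in(0,1]$ with $\mu_\beta(X)=1/2$. Let $\partial X$ be the set of assignments outside $X$ that differ from a member of $X$ in one variable. It has at most $nqN(B)$ members, each of cost above $B$. Hence $\mu_\beta(\partial X)\le nq\,y_\beta$. Applying (3.5) to $\mathbf 1_X$ gives
$$\tfrac14\le Tn\,\mu_\beta(\partial X)\le Tn^2q\,y_\beta .$$
The derivative of $\ln y_\beta$ is $\mathbb E_{\mu_\beta}H-B=O(n)$. So some grid point has $y_\beta=\Omega(1/(Tn^2))$.

The values $e^{-H/n}$ lie between positive constants. By Hoeffding's inequality, polynomial $R$ therefore gives every $W_\beta$ to relative error $\epsilon/4$, and every $y_\beta$ to additive error $(\epsilon/8)\max y_\beta$, with the maximum taken over the grid. Finally, $\min_x\mu_\beta(x)\ge e^{-O(n)}$, so the spectral gap gives polynomial mixing time. ∎

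## 6. ANALYSIS

Fix $\theta,\varepsilon>0$ and a rational $\omega$ with $0<\omega\le\varepsilon/(16Jq)$. Given an instance $H'$ and a rational $\eta\in(0,1]$, define a *feedback gadget* as follows.

- It has the block $H'$, with mass 1.
- For each variable $v$ of $H'$ and each slice $j$, it has a one-variable block $z_{vj}$ of cost zero and mass $\eta$, and the link $\eta\omega\,\phi_j(x_v,z_{vj})$.
- For each $v$, $j$ and $y\in[q]$, it has the link $\chi_{vjy}\,\phi_j(x_v,y)$. The *bias* $\chi_{vjy}$ is a parameter in $[\eta\omega,2\eta\omega]$.

Its link width is at most $3\omega Jq$. Put $h_0=2\omega\sum_{j,y}\phi_j(\cdot,y)$.

Lemmas 1 and 2 show that unique phases in these gadgets force rapid mixing. Lemmas 3 to 6 show that any failure of uniqueness gives hardness.

### 6.1 Lemma 1 (unique phases bound the covariance)

*There is $\alpha=\alpha(\Gamma,\omega)>0$ with the following property. Suppose that the feedback gadget of $(H',\eta)$ has a unique phase for every bias. Let $\Sigma$ be the covariance matrix of the indicators $\mathbf 1[x_v=y]$ under*

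$$\pi(x)\propto\exp\Big(-H'(x)-\eta\sum_vh_0(x_v)\Big). \tag{6.12}$$

*Then $\|\Sigma\|\le1/(\alpha\eta)$.*

Proof: Let $s_{vj}(\chi)$ be the distribution of $z_{vj}$ in the phase. By uniqueness and compactness, it is continuous in $\chi$. The map $\chi\mapsto2\eta\omega\mathbf 1-\eta\omega\,s(\chi)$ sends the box of biases to itself, so it has a fixed point by Brouwer's theorem.

At that bias, the total coefficient of $\phi_j(p_v,y)$ in the cost is $\chi_{vjy}+\eta\omega s_{vj}(y)=2\eta\omega$. The phase maximizes $F$ over the block $H'$ with $s$ held fixed. Its distribution on that block is therefore $\pi$.

Now maximize over $s$ first. As a function of the distribution $\nu$ on the block $H'$, the result is
$$\operatorname{Ent}(\nu)+(\text{linear terms})+\eta\sum_v\Psi(p_v),\qquad \Psi(p)=\sum_j\ln\sum_ye^{-\omega\phi_j(p,y)} .$$
This function is maximal at $\pi$. The second derivative of $\Psi$ in a zero-sum direction $d$ is $\omega^2\sum_j\operatorname{Var}\phi_j(d,y)$, where in the $j$-th term $y$ has law proportional to $e^{-\omega\phi_j(p,y)}$. By full rank and compactness, it is at least $\alpha\|d\|^2$ for some $\alpha>0$.

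Let $g$ be a unit eigenvector of $\Sigma$ for its largest eigenvalue $\sigma$. Let $U$ be $\sum_vg_v(x_v)$ minus its mean. Along $\nu=\pi(1+tU)$, the marginals move with velocity $\Sigma g$. At $t=0$ the entropy has second derivative $-\operatorname{Var}U=-\sigma$. Maximality gives $-\sigma+\eta\alpha\sigma^2\le0$. ∎

### 6.2 Lemma 2 (unique phases give rapid mixing)

*There is $C=C(\Gamma,\theta,\omega)$ with the following property. Let $H$ have width at most $\theta$ and $n\ge2$ variables. If every feedback gadget of every pinning of $H$ has a unique phase, then $T(H)\le n^C$.*

Proof: By continuity, the bound of Lemma 1 holds for every pinning and every real $\eta\in(0,1]$. Add a constant to $h_0$ so that $h_0\ge1$. This does not change (6.12).

Draw $x\sim\mu$. Given $x$, reveal the variables at independent random times. A hidden variable $v$ is revealed at rate $r_t(x_v)$, where $r_t=h_0$ for $t\le1$ and $r_t=1$ afterwards. By Bayes' rule, the law $\pi_t$ of the hidden variables given the history is (6.12), for the current pinning and $\eta=\min(t,1)$.

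The covariance matrix of $\pi_t$ thus has norm at most
$$\sigma_t=\min\Big\{n,\ \frac1{\alpha\min(t,1)}\Big\},$$
where the bound $n$ comes from the trace. Changing one variable changes $\ln\pi_t$ by at most a constant $L_0$. In particular, the marginals of $\pi_t$ are at least $e^{-L_0}/q$.

Fix a function $g$ and put $V(t)=\mathbb E\operatorname{Var}_{\pi_t}g$. The process $\mathbb E_{\pi_t}g$ is a bounded martingale of finite variation, so its variance is the expected sum of its squared jumps. Hence
$$-V'(t)=\mathbb E\sum_{v\text{ hidden}}\ \sum_y r_t(y)\,\frac{\operatorname{Cov}_{\pi_t}(g,\mathbf 1[x_v=y])^2}{\pi_t(x_v=y)}\le O(\sigma_t)\,V(t).$$
The inequality uses Cauchy–Schwarz, by which the squared covariances sum to at most $\sigma_t\operatorname{Var}_{\pi_t}g$. Since $\int_0^{\ln n}\sigma_t\,dt=O(\ln n)$, there is a constant $C_1$ with

$$V(\ln n)\ge n^{-C_1}\operatorname{Var}_\mu g. \tag{6.13}$$

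Given $x$, each variable is hidden at time $\ln n$ with probability at most $1/n$. So at least $\ell$ are hidden with probability at most $1/\ell!$. Choose $\ell=O(\ln n)$ with $1/\ell!\le n^{-C_1}/2$.

Since $\operatorname{Var}_{\pi_t}g\le\mathbb E_{\pi_t}(g-\mathbb E_\mu g)^2$, the histories with at least $\ell$ hidden variables contribute at most $\frac12n^{-C_1}\operatorname{Var}_\mu g$ to $V(\ln n)$.

On any other history, the probabilities of $\pi_{\ln n}$ differ by a factor at most $e^{L_0\ell}$. The uniform distribution satisfies (3.5) with constant 1, by the Efron–Stein inequality. By comparison, $\pi_{\ln n}$ satisfies it with constant $e^{L_0\ell}$. Conditioning on the history can only lower an expected conditional variance. With (6.13), this gives
$$\tfrac12n^{-C_1}\operatorname{Var}_\mu g\le e^{L_0\ell}\sum_v\mathbb E_\mu\operatorname{Var}(g\mid x_{-v}).\qquad∎$$

### 6.3 Lemma 3 (phases of different cost)

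A threshold on the cost cannot distinguish phases of equal cost. This lemma removes that obstacle.

*Suppose a feedback gadget of $H'$ has at least two phases. Then some gadget of link width at most $\varepsilon/4$ has two phases of different cost. Its blocks are $H'$ and single variables of cost zero.*

Proof: In a phase, the marginals $p_v$ of the block $H'$ determine the $s_{vj}$, which determine the distribution on $H'$. Distinct phases therefore have distinct marginals on $H'$. By full rank and the finiteness of $A$, a generic vector $g$ makes
$$\ell(\nu)=\sum_{v,j,y}g_{vjy}\,\phi_j(p_v,y)$$
injective on $A$. Let $a^+$ and $a^-$ maximize and minimize $\ell$ on $A$. If their costs differ, we are done. So assume $E(a^+)=E(a^-)$.

Choose $v$ with $d=p_v(a^+)-p_v(a^-)\ne0$, and a slice $\phi$ with $\phi(d,\cdot)$ nonconstant. Under the uniform law on $[q]$,
$$\sum_{y_0}d(y_0)\operatorname{Cov}\big(\phi(y_0,\cdot),\phi(d,\cdot)\big)=\operatorname{Var}\phi(d,\cdot)>0.$$
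Hence there are $y_0$ and a small $\rho\in(0,\omega]$ such that $\operatorname{Cov}_s(\phi(y_0,\cdot),\phi(d,\cdot))\ne0$, where $s\propto e^{-\rho\phi(y_0,\cdot)}$.

Put $\tau=\eta\omega/4$ and modify the gadget in three ways.

- Add a one-variable block $z$ of large integer mass $m$, with the links $m\rho\,\phi(y_0,z)$ and $\tau\phi(x_v,z)$.
- For each $y$, lower the bias on $\phi(x_v,y)$ by $\tau s(y)$.
- Add $tg$ to the biases, where $|t|\le t_0$ and $t_0\|g\|_\infty\le\tau$.

The biases stay positive, and the link width is at most $4\omega Jq\le\varepsilon/4$.

Given the old state $\nu$, the best distribution for $z$ is proportional to $s\,e^{-\tau\phi(p_v,\cdot)/m}$. Substitute it and expand in $1/m$. Up to constants independent of $\nu$ and $t$, the new objective is $F-t\ell+O(1/m)$, and the new cost is $E^*+t\ell+O(1/m)$, where

$$E^*(\nu)=E(\nu)-\tau\rho\operatorname{Cov}_s\big(\phi(y_0,\cdot),\phi(p_v,\cdot)\big). \tag{6.14}$$

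By construction, $E^*(a^+)\ne E^*(a^-)$. Choose $e^*$ strictly between these two values and outside the finite set $E^*(A)$. Choose $\gamma>0$ and a neighborhood of each phase so that $|E^*-e^*|\ge2\gamma$ on all the neighborhoods, and the ranges of $\ell$ on them are at least $\gamma$ apart.

Take $t_0$ small, and then $m$ large. For $|t|\le t_0$, every new phase projects into one of the neighborhoods, and its cost differs from $e^*$ by at least $\gamma$. At $t=-t_0$ all new phases project near $a^+$. At $t=t_0$ they all project near $a^-$.

Consider the set of $t$ with a phase of cost at least $e^*+\gamma$, and the set of $t$ with a phase of cost at most $e^*-\gamma$. Both are closed and nonempty, and together they cover $[-t_0,t_0]$. So they intersect. ∎

In Lemmas 4 to 6 we fix a gadget given by Lemma 3, and implied constants may depend on it. We first treat its real constants as known exactly. The Appendix removes this assumption.

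### 6.4 Lemma 4 (selecting two phases)

*There are $\lambda_{a'}>0$, for $a'\in A$, such that $Q=\sum_{a'}\lambda_{a'}D(a',\cdot)$ has exactly two minimizers $a,b$ on $A$, and $E(a)<E(b)$.*

Proof: For each phase $a$, the value $Q(a)$ is a linear form $L_a(\lambda)$. By Proposition 3(i), $a$ is the unique minimizer at the $a$-th unit vector. It is therefore the unique minimizer on a nonempty open subset of the positive orthant.

It follows that no $L_a$ is a convex combination of the others, so no three of these forms are collinear. Triple ties are thus confined to finitely many subspaces of codimension two.

Join the open sets of two phases of different cost by a generic segment, which avoids these subspaces. Along it the minimizer changes finitely often, each time through a two-way tie. At one of these changes the cost changes. ∎

Subtract a constant so that $Q(a)=Q(b)=0$, and put $d_0=D(a,b)>0$. Suppose from now on that $H'$ is a pinning of a rational instance $H$ of width at most $\theta$.

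### 6.5 Lemma 5 (hardness of the tail)

*Fix $\delta>0$. Unless NP = RP, no randomized polynomial-time algorithm approximates $N(B)$ within a factor $\exp(n^{1-\delta})$ for all $n$-variable $\varepsilon$-extensions of $H$ and all admissible $B$. The same holds for quantile queries with this error factor in both rank and weight.*

Proof: We reduce from Minimum Bisection, which is NP-hard (Garey, Johnson and Stockmeyer, 1976). The input is a graph on an even number $k$ of vertices and an integer $c_0\le k^2$. The question is whether some bisection cuts at most $c_0$ edges. Asymptotic notation refers to $k\to\infty$.

Put one node at each vertex. By Proposition 3(ii), we can give the network the cost

$$\mathcal E=\sum_iE(\nu^i)+\zeta P,\qquad P=k^3\sum_iQ(\nu^i)+\sum_{ii'\text{ an edge}}D(\nu^i,\nu^{i'}). \tag{6.15}$$

Here $\zeta$ is an inverse power of $k$, small enough that $k^4(\zeta k^4)^{1/\kappa}=o(1)$. Both $|P|$ and its Lipschitz constant, with respect to the largest displacement of a node, are $O(k^4)$. Put
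$$\bar E=\frac{E(a)+E(b)}2,\qquad B_0=k\bar E+\zeta c_0d_0,\qquad S_0=k(\Phi+\bar E).$$

If the answer is yes, assign $a$ and $b$ to the two sides. This state has cost at most $B_0$ and entropy $S_0$.

Conversely, suppose a state has cost at most $B_0+\zeta d_0/4$ and entropy above $S_0-\zeta d_0/4$. Subtracting the cost from the entropy gives

$$\sum_i\big(\Phi-F(\nu^i)\big)+\zeta P<\zeta d_0\big(c_0+\tfrac12\big). \tag{6.16}$$

By (4.8), each $\nu^i$ lies within $o(k^{-4})$ of a phase $a_i$. Therefore $P(a_1,\dots,a_k)\le d_0(c_0+\frac12)+o(1)$.

A phase other than $a$ or $b$ would contribute $\Omega(k^3)$ to $P$. So every $a_i$ is $a$ or $b$, and the resulting cut has at most $c_0$ edges.

The cost bound gives $\sum_iE(a_i)\le k\bar E+o(1)$. Since $S(a_i)=\Phi+E(a_i)$, the entropy bound gives $\sum_iE(a_i)\ge k\bar E-o(1)$. As $E(a)\neq E(b)$, exactly half of the $a_i$ equal $a$. So the answer is yes.

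Now take the $M$-fold blow-up, with $M$ of the order of a large power of $k$. It has $n=\Theta(kM)$ variables. Put
$$B=M\Big(B_0+\frac{\zeta d_0}8\Big),\qquad \ln K=M\Big(S_0-\frac{\zeta d_0}8\Big),\qquad \Delta=\frac{M\zeta d_0}{16}.$$
For a large enough power, $\Delta\ge2n^{1-\delta}$ and $k\ln M=o(\Delta)$. Proposition 1 then gives

$$\text{yes: } N(B-\Delta)\ge Ke^{\Delta},\qquad\qquad \text{no: } N(B+\Delta)\le Ke^{-\Delta}. \tag{6.17}$$

Either kind of approximation distinguishes these cases.

It remains to make $B$ admissible. Let $\tilde H$ be the blow-up. Fix a rational $\gamma>0$ with $\gamma(\theta+\varepsilon)\le\varepsilon/4$, and multiply $\tilde H$ and $B$ by $1+\gamma$. This preserves (6.17) and adds factors of width at most $\varepsilon/4$. The result is an $\varepsilon/2$-extension of $H$.

The assignments above the threshold now have total weight at most
$$e^{-\gamma B}\sum_xe^{-\tilde H(x)}\le\exp\big(M(k\Phi-\gamma k\bar E+o(1))\big).$$
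Those whose empirical state is closest to $(a,\dots,a)$ have total weight at least $\exp\big(M(k\Phi-\gamma kE(a)-o(1))\big)$. Since $E(a)<\bar E$, the threshold is admissible. ∎

### 6.6 Lemma 6 (hardness of the integral)

*An FPRAS for $W$ on $\varepsilon$-extensions of $H$ gives an FPRAS for #BIS.*

Proof: We first turn one node into a fair coin. Put $\xi=M^{-1/(2\kappa)}$ and $L=\xi^{-1/2}$. Give the node the cost $E+LQ/M$, and take its $M$-fold blow-up.

By Proposition 1, the assignments whose empirical state is within $\xi$ of a phase $a'$ have total weight
$$\exp\big(M\Phi-LQ(a')\pm O(\ln M)\big).$$
By (4.8), those outside all these balls have total weight at most $\exp(M\Phi-\Omega(\sqrt M))$. So the balls around $a$ and $b$ carry all but an $e^{-\Omega(L)}$ fraction of the weight, and their ratio is $M^{\pm O(1)}$.

Compute this ratio by summing over the $M^{O(1)}$ empirical states. If the ball around $a$ is heavier by a factor $e^{td_0}$, add $tD(b,\cdot)/M$ to the cost. The other case is symmetric. Here $t=O(\ln M)$, so the two weights now agree within a factor $1+O(\xi\ln M)$. For large $M$, the empirical state therefore satisfies

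$$\Pr[\text{ball of }a],\ \Pr[\text{ball of }b]\in\tfrac12\pm\sqrt\xi,\qquad \Pr[\text{neither}]\le e^{-\sqrt L}. \tag{6.18}$$

The same summation computes the integral $W_0$ of this node.

Now take a bipartite graph on $k$ vertices and an accuracy $\epsilon$. Put one such node at each vertex. Over the edges $ii'$, with $i$ on the left, define
$$P=\sum_{ii'}\big[D(\nu^i,\nu^{i'})+D(b,\nu^i)+D(a,\nu^{i'})-d_0\big].$$
Call a left vertex occupied in phase $a$, and a right vertex occupied in phase $b$. On $\{a,b\}^k$, the function $P$ equals $2d_0$ times the number of edges with both ends occupied.

Add $\lambda P/M$ to the cost, where $\lambda=\lceil(k+\ln(1/\epsilon))/d_0\rceil$. For large $M$, Proposition 3(ii) shows that the blow-up is an $\varepsilon/4$-extension of $H$. Its integral is $W=W_0^k\,\mathbb E e^{-\lambda P}$, where the $k$ empirical states are independent and obey (6.18).

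Let $I\ge1$ be the number of independent sets. The other subsets contribute at most $2^ke^{-2\lambda d_0}\le\epsilon$. Hence
$$2^kW/W_0^k=(I\pm\epsilon)\big(1\pm O(k\sqrt\xi+\lambda k^2\xi)\big)\pm k2^ke^{O(\lambda k^2)-\sqrt L}.$$
Taking $M$ to be a large polynomial in $k/\epsilon$ makes the right side $(1\pm O(\epsilon))I$. ∎

### 6.7 Theorem 2 (one slow instance implies hardness)

*Let $\Gamma$ satisfy Section 3.2. For all $\theta,\varepsilon>0$ there is $C$ with the following property. Let $H$ be any rational instance of width at most $\theta$, on $n_0\ge2$ variables, with $T(H)>n_0^C$. Then, on the $\varepsilon$-extensions of $H$, approximating $W$ is #BIS-hard, and the tail and the quantiles are hard in the sense of Lemma 5.*

Proof: Take $C$ from Lemma 2. Some feedback gadget of some pinning of $H$ then has at least two phases. Apply Lemmas 3 to 6. ∎

### 6.8 Theorem 3 (the sharp threshold)

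*Let $\Gamma$ satisfy Section 3.2, and define $\theta_c$ by (4.7). Then $\theta_c>0$. Consider the instances of width at most $\theta$, with evidence allowed.*

*(a) If $\theta<\theta_c$, then $T(H)\le n^{O(1)}$. Algorithm 1 is an FPRAS for $W$, and for $N(B)$ at every admissible $B$.*

*(b) If $\theta>\theta_c$, there are arbitrarily large instances with $T(H)\ge e^{\Omega(n)}$, and approximating $W$ is #BIS-hard. For every $\delta>0$, unless NP = RP, no randomized polynomial-time algorithm approximates $N(B)$ at admissible $B$ within a factor $\exp(n^{1-\delta})$. The same holds for quantile queries with this error factor in both rank and weight.*

Proof: (a) Choose $\varepsilon$ with $\theta+\varepsilon<\theta_c$. Every feedback gadget has width below $\theta_c$, so it has a unique phase. Lemma 2 bounds $T$ for all instances of width at most $\theta$, including $\beta H$ for $\beta\le1$. Apply Theorem 1.

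(b) Take a gadget of width $\theta'<\theta$ with at least two phases. Fix a phase $a$ and a radius below half the least distance between phases. In the $M$-fold blow-up, let $g$ indicate that the empirical state lies within this radius of $a$.

By Proposition 1, $\operatorname{Var}g\ge M^{-O(1)}$. Changing one variable moves the empirical state by $O(1/M)$. So it can change $g$ only at states a constant distance from $A$, and these have probability $e^{-\Omega(M)}$. By (3.5), $T\ge e^{\Omega(M)}$.

By continuity this survives lowering the weights slightly to rationals. Apply Theorem 2 to one large blow-up, with width bound $\theta'$ and $\varepsilon=\theta-\theta'$.

Finally, the total influence on any variable is $O(\theta)$. For small $\theta$, Dobrushin's condition therefore gives polynomial mixing on all instances. By (b), $\theta_c>0$. ∎

### 6.9 Example

Let $\Gamma$ consist of the attractive Ising cost $-xy$ on $\{\pm1\}$. Dobrushin's condition holds at every width below 1. The gadget with one variable of mass 1 and the link $-\lambda x_vx_v$ is the Curie–Weiss model. It has width $2\lambda$, and it has two phases when $2\lambda>1$. So $\theta_c=1$.

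For these models, an unconstrained MAP query with evidence is a minimum cut at every width. Yet at every width above 1, the quantile queries on which WISH and its data-aware variants rely are intractable unless NP = RP, even with error $\exp(n^{1-\delta})$ in both rank and weight.

## 7. APPENDIX: PROOFS

**Proposition 2.** We use three published results.

- *Ax's theorem* ("On Schanuel's conjectures", Annals of Mathematics, 1971). If $d\ge1$ and $u_1,\dots,u_d\in t\,\mathbb C[[t]]$ are linearly independent over $\mathbb Q$, then $\mathbb C(u_1,\dots,u_d,e^{u_1},\dots,e^{u_d})$ has transcendence degree at least $d+1$ over $\mathbb C$.
- *Curve selection* (Łojasiewicz, "Ensembles semi-analytiques", 1965). A real-analytic set with a non-isolated point contains a nonconstant real-analytic arc.
- *Łojasiewicz's inequality* (same source). A nonnegative real-analytic function with an isolated zero at $a$ is at least $c\,|\nu-a|^\kappa$ near $a$, for some $c>0$ and $\kappa\ge1$.

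Entropy has infinite inward slope at the boundary of a simplex, while $E$ is a polynomial. So phases have full support. The first-order conditions say that
$$\nu_l(x)\propto\exp\Big(-H_l(x)-\sum_{v\in l}h_v(x_v)\Big),\qquad h_v(y)=\frac1{m_l}\frac{\partial\Lambda}{\partial p_v(y)} .$$
Thus the vector $h$ determines the phase. The marginals are rational functions of the numbers $e^{-h_v(y)}$, with positive denominators, and $h$ is a polynomial in the marginals. So $h$ is bounded and solves an analytic system $h=R(e^{-h})$, with $R$ rational.

If there were infinitely many phases, this system would have a non-isolated solution, and hence a nonconstant analytic arc $h(t)$ of solutions. Among the coordinates of $h(0)-h(t)$, choose a basis $u_1,\dots,u_d$ of their rational span. Then $d\ge1$.

Every coordinate of $e^{-h(t)}$ is algebraic over $\mathbb C(e^{u_1},\dots,e^{u_d})$. Since $h=R(e^{-h})$, so is every $u_i$. The field in Ax's theorem then has transcendence degree at most $d$, a contradiction.

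So $A$ is finite. Łojasiewicz's inequality gives (4.8) near each phase, and compactness gives it elsewhere. ∎

**Real constants in Lemmas 5 and 6.** Each reduction uses a fixed finite list of real numbers: the link weights, the phases and their costs, $\Phi$, and the coefficients of Lemma 4. Round them to precision $M^{-2}$, keeping weights nonnegative and distributions normalized.

This changes the cost of every assignment, the threshold, $\ln K$ and the width by $o(1)$. Both proofs have room for these changes. The rounded constants occupy $O(\log M)$ bits, so all candidates can be tried in polynomial time. The other parameters, such as the blocks, the masses and $\kappa$, are fixed finite data.

For Lemma 5 we use the argument of Karp and Lipton (1980). Given a SAT formula, pad the bisection instances arising in its self-reduction to a common size, so that one candidate serves for all of them. Run the self-reduction with every candidate, amplifying the assumed algorithm and imposing its time bound. Accept only if a satisfying assignment is found and verified. The correct candidate succeeds with high probability, and no candidate causes a false acceptance. Hence NP = RP.

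For Lemma 6 a candidate can be tested directly. Check that its weights obey the width bound, that its value of $D(a,b)$ exceeds a fixed positive rational below $d_0$, and that (6.18) holds. The last test is a sum over $M^{O(1)}$ empirical states, and the correct candidate passes it with room to spare. The proof after (6.18) uses only these properties, with $d_0$ replaced by the candidate's value of $D(a,b)$. So any candidate that passes gives a valid reduction. ∎
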